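# Nonmaximal sums of type (D) operators under a closedness-type regularity condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Csetnek characterized a sum formula for enlargements of two maximal monotone operators by a closedness-type condition, which in reflexive spaces also makes the sum maximal. We show that reflexivity is necessary for this conclusion even for operators of Gossez type (D), for which interior point conditions work in all Banach spaces. Every nonreflexive Banach space carries a type (D) operator whose sum with the normal cone operator of a closed hyperplane is not maximal, although the two Fitzpatrick functions satisfy the condition. If the space is also separable, every norm compact strictly monotone set, for instance a single point, is the graph of a sum of two type (D) operators satisfying the condition. Maximality of such sums is recovered when the condition is imposed on the whole bidual. For a separable space $X$, a proper linear subspace of the bidual containing $X$ can serve this purpose if and only if $X$ contains a copy of $\ell^1$.

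**Key Words.** maximal monotone operator, type (D), Fitzpatrick function, enlargement, closedness-type regularity condition, reflexivity

**AMS subject classification.** 47H05, 46N10, 46B10

## 1 Introduction and motivation

The classical conditions for the maximality of a sum of two maximal monotone operators ask for a generalized interior point. In reflexive Banach spaces they can be replaced by weaker conditions of closedness type, given in [5] for Fitzpatrick functions and in [4] for arbitrary representative functions.

We start from the form these conditions take in the paper [3] of Boţ and Csetnek. Let $X$ be a real Banach space and $S,T:X\rightrightarrows X^*$ maximal monotone operators with representative functions $h_S,h_T$ (the definitions are recalled in Section 3). For a linear subspace $V$ with $X\subseteq V\subseteq X^{**}$, put $\Delta_V=\{(\mu,\mu):\mu\in V\}$ and consider the following condition.

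$(RC_V)$ One has $\operatorname{pr}_X(\operatorname{dom}h_S)\cap\operatorname{pr}_X(\operatorname{dom}h_T)\ne\emptyset$, and the set
$$\{(a^*+b^*,u^{**},v^{**},r):h_S^*(a^*,u^{**})+h_T^*(b^*,v^{**})\le r\}$$
contains every point of its weak\* closure that lies in $X^*\times\Delta_V\times\mathbb R$.

Let $h(x,x^*)=(h_S\Box_2h_T)^*(x^*,x)$. When the projected domains meet, $(RC_X)$ is equivalent, by [3, Theorem 11], to the formula
$$(S+T)^\varepsilon_h(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}_{h_S^*}(x)+T^{\varepsilon_2}_{h_T^*}(x)\big)\quad\text{for all }\varepsilon\ge0,\ x\in X.\tag{1}$$
Here $(S+T)^\varepsilon_h(x)=\{x^*:h(x,x^*)\le\langle x^*,x\rangle+\varepsilon\}$, and the other two enlargements are defined in the same way from $h_S^*(x^*,x)$ and $h_T^*(x^*,x)$. By [3, Theorem 10], $(RC_X)$ makes $h$ a representative function of $S+T$, and it makes $S+T$ maximal if $X$ is reflexive.

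It is now known that reflexivity cannot simply be deleted. Yang [21] disproved Rockafellar's sum conjecture on every Banach space having $c_0$ or $\ell^1$ as a subspace or a quotient, and Boţ [2] simplified the construction on $c_0$. These examples satisfy an interior point condition, hence also $(RC_{X^{**}})$ (cf. [19, Theorem 4.2]). They necessarily involve an operator outside Gossez's class (D), because for two type (D) operators the interior point conditions give maximality in every Banach space (cf. [20]). So does $(RC_{X^{**}})$, as a direct consequence of the results of Marques Alves and Svaiter [12–14] (see Remark 1). Related closedness-type conditions for type (D) operators can be found in [6].

One may therefore expect that $(RC_X)$, or equivalently (1), gives maximality for type (D) operators, at least in some nonreflexive spaces. We prove that there is no such space, even when $T$ is the normal cone operator of a hyperplane (Theorem 9). This includes spaces, such as the James space, to which the examples of [2, 21] do not apply.

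Our main result, Theorem 6, shows how large the failure can be. In a separable nonreflexive space, the function $h$ of a type (D) pair satisfying $(RC_X)$ can be any convex, weak×weak\* lower semicontinuous majorant of the duality product whose domain is relatively weak×weak\* compact. In particular, the graph of $S+T$ can be a single point. The construction also works for subspaces $V$ larger than $X$. For separable spaces not containing $\ell^1$, it shows that no proper subspace can replace $X^{**}$ (Theorem 11).

Section 2 contains the convex-analytic part. It rests on the triangular pairing in James's characterization of reflexivity [11]. Such pairings also underlie the operators of [9] and [1], and infinitely many triangular blocks are combined in [21]. In Section 3 we obtain the operators from an extension lemma, which adapts to nonreflexive spaces the idea of using minimal convex functions above the duality product, due to Martínez-Legaz and Svaiter [15].

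## 2 Convex sets above the duality product

Throughout, $X$ is a nonzero real Banach space, regarded as a subspace of $X^{**}$, and $B_X$ is its closed unit ball. We write $\operatorname{co}$ for the convex hull, $\delta_C$ for the indicator function of a set $C$, and $\operatorname{dom}f$, $\operatorname{epi}f$ for the domain and the epigraph of a function $f$. The projection onto $X$ is $\operatorname{pr}_X$, the cardinality of the continuum is $\mathfrak c$, and $\sup\emptyset=-\infty$. We freely use Krein's theorem that the closed absolutely convex hull of a weakly compact set is weakly compact.

Put $Z=X\times X^*$ and $\widetilde Z=X^{**}\times X^*$. For $z=(\mu,x^*)$ and $w=(\mu',y^*)$ in $\widetilde Z$, let
$$z\cdot w=\langle y^*,\mu\rangle+\langle x^*,\mu'\rangle,\qquad c(z)=\langle x^*,\mu\rangle=\tfrac12\,z\cdot z.$$
This pairing identifies $\widetilde Z$ with the dual of $Z$. The transposed conjugate of $f:Z\to\overline{\mathbb R}$ is
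$$f^\#(w)=\sup_{z\in Z}\{z\cdot w-f(z)\},\qquad w\in\widetilde Z,$$
so that $f^\#(\mu,x^*)=f^*(x^*,\mu)$.

**Definition 1** *A set $P\subseteq Z\times\mathbb R$ is **admissible** if $r\ge c(z)$ for all $(z,r)\in\operatorname{co}P$.*

For $p=(z,r)$ and $p'=(z',r')$ in $Z\times\mathbb R$, put
$$[p,p']=r+r'-z\cdot z'.$$
This expression is symmetric and affine in each variable. Hence, if $p=(z,r)=\sum_i\lambda_ip_i$ is a convex combination, then
$$2\big(r-c(z)\big)=[p,p]=\sum_{i,l}\lambda_i\lambda_l[p_i,p_l].\tag{2}$$
In particular, the union of two admissible sets $P,Q$ is admissible as soon as $[p,q]\ge0$ for all $p\in P$ and $q\in Q$.

Nonreflexivity enters through the following notion.

**Definition 2** *A linear subspace $V$ with $X\subseteq V\subseteq X^{**}$ is **avoidable** if there are a bounded sequence $(e_n)$ in $X$ and a weak\* compact convex set $L\subseteq X^{**}$, containing all weak\* cluster points of $(e_n)$, such that*
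$$\operatorname{dist}(L,X+\mathbb R\mu)>0\quad\text{for every }\mu\in V.$$

Since $L$ is nonempty and disjoint from $X$, avoidable subspaces exist only if $X$ is nonreflexive.

**Lemma 1** *A linear subspace $V$ with $X\subseteq V\subseteq X^{**}$ is avoidable in each of the following cases:*

*(i) $X$ is nonreflexive and $V=X$;*

*(ii) $X$ is separable and contains no isomorphic copy of $\ell^1$, and $V\ne X^{**}$;*

*(iii) $X$ contains an isomorphic copy of $\ell^1$, and the norm density character of $V$ is less than $\mathfrak c$.*

**Proof.** (i) By [11] there are $\theta>0$ and sequences $(e_n)$ in $B_X$ and $(f_m)$ in $B_{X^*}$ with $\langle f_m,e_n\rangle=\theta$ for $m\le n$ and $\langle f_m,e_n\rangle=0$ for $m>n$. Let $L$ be the weak\* closed convex hull of the cluster points of $(e_n)$, and let $f$ be a weak\* cluster point of $(f_m)$. Then $f$ vanishes at every $e_n$, so $f_m-f$ equals $\theta$ on $L$ for all $m$. On the other hand, $\liminf_m|\langle f_m-f,x\rangle|=0$ for each $x\in X$. Thus $\operatorname{dist}(L,X)\ge\theta/2$.

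(ii) Take $\phi\in X^{**}\setminus V$. By the theorem of Odell and Rosenthal [16], every element of $X^{**}$, in particular $\phi$, is the weak\* limit of a bounded sequence in $X$. For $\mu\in V$ the subspace $X+\mathbb R\mu$ is norm closed and does not contain $\phi$, so $L=\{\phi\}$ works.

(iii) Let $(v_n)$ be equivalent to the unit vector basis of $\ell^1$. There is $C>0$ such that every sequence of zeros and ones has the form $(\langle x^*,v_n\rangle)_n$ with $\|x^*\|\le C$. Take infinite sets $N_t\subseteq\mathbb N$, $t\in\mathbb R$, with pairwise finite intersections. Let $L_t$ be the weak\* closed convex hull of the cluster points of $(v_n)_{n\in N_t}$.

A functional corresponding to the characteristic sequence of $N_t$ equals $1$ on $L_t$ and $0$ on $L_s$ for $s\ne t$. Hence $\operatorname{dist}(L_t,L_s)\ge1/C$. If $\operatorname{dist}(L_t,V)=0$ for all $t$, then $V$ contains $\mathfrak c$ points at mutual distances at least $1/(2C)$, which is excluded. So some $L_t$ works. ■

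**Lemma 2** *Let $V$, $(e_n)$ and $L$ be as in Definition 2, and let $\mu\in V$. There is $C>0$ such that, for every weakly compact $W\subseteq X$ and every $\eta>0$, some $t^*\in X^*$ satisfies:*

*(i) $\|t^*\|\le C$ and $|\langle t^*,\cdot\rangle|\le\eta$ on $W\cup\{\mu\}$;*

*(ii) $\langle t^*,e_m\rangle\ge1$ for all sufficiently large $m$;*

*(iii) $\langle t^*,e_m\rangle\ge-\eta$ for all $m$.*

**Proof.** Let $d=\operatorname{dist}(L,X+\mathbb R\mu)$ and $C=2/d$. We first obtain (i) and (ii). We may assume that $W$ is nonempty and absolutely convex. The set
$$\eta^{-1}\big(W+[-1,1]\mu\big)+\tfrac d2B_{X^{**}}$$
is absolutely convex, weak\* compact and disjoint from $L$. By separation, some $t^*\in X^*$ is at most $1$ on this set and has minimum greater than $1$ on $L$. The first property gives (i). The second gives (ii), because $L$ contains the cluster points of $(e_m)$.

To get (iii) as well, fix an integer $N\ge2C\sup_m\|e_m\|/\eta$ and put $n_0=1$. For $i=1,\dots,N$, choose $t_i^*$ satisfying (i) and (ii) for the set $W\cup\{e_m:m<n_{i-1}\}$ and the number $\eta/2$. Then choose $n_i>n_{i-1}$ with $\langle t_i^*,e_m\rangle\ge1$ for $m\ge n_i$.

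For a given $m$ we have $\langle t_i^*,e_m\rangle\ge-\eta/2$ unless $n_{i-1}\le m<n_i$. This happens for at most one $i$, and in that case $\langle t_i^*,e_m\rangle\ge-N\eta/2$. Hence $t^*=\frac1N\sum_it_i^*$ has all three properties. ■

We denote by $\mathcal G(X)$ the family of convex, weak×weak\* lower semicontinuous functions $g:Z\to\mathbb R\cup\{+\infty\}$ such that
$$g\ge c\quad\text{and}\quad\operatorname{dom}g\subseteq K\times\kappa B_{X^*}$$
for some $\kappa>0$ and some nonempty weakly compact absolutely convex set $K\subseteq X$. The function $g\equiv+\infty$ is allowed.

We extend each $g\in\mathcal G(X)$ by $+\infty$ to $\widetilde Z$, and we write $F_g$ for the restriction of $g^\#$ to $Z$. The sublevel sets of $g$ are weak\* compact in $\widetilde Z$, so the Fenchel–Moreau theorem gives
$$F_g^\#=g\quad\text{on }\widetilde Z.\tag{3}$$
Moreover $F_g<+\infty$, and for $z,(x,x^*)\in Z$,
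$$F_g\big(z+(x,x^*)\big)\le F_g(z)+\kappa\|x\|+\sup_{y\in K}|\langle x^*,y\rangle|.\tag{4}$$
Both relations also hold when $g\equiv+\infty$, in which case $F_g\equiv-\infty$.

The function $F_g$ need not majorize $c$. For $g=\delta_{\{(0,0)\}}$, for example, it is zero. Nevertheless, the next theorem shows that on $V\times X^*$ the supremum in (3) can be computed along an admissible subset of $\operatorname{epi}F_g$.

**Theorem 3** *Let $X$ be separable, $V$ avoidable and $g\in\mathcal G(X)$, with $K$ as above. There exist vectors $x_0,x_1,\ldots\in X$, linearly independent modulo $\operatorname{span}K$, and, for $n\ge1$, numbers $\tau_n>0$, bounded sets $A_n\subseteq X^*$ and sets $P_n\subseteq\{x_n\}\times A_n\times\mathbb R$, such that $P=\bigcup_nP_n$ is nonempty and:*

*(i) $P$ is admissible;*

*(ii) $r\ge F_g(z)+\tau_n$ for all $(z,r)\in P_n$;*

*(iii) $\sup_{(z,r)\in P}\{z\cdot w-r\}=g(w)$ for all $w\in V\times X^*$.*

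**Proof.** Take $(e_n)$ and $L$ as in Definition 2, scaled so that $\|e_n\|\le1/2$. Let $(y_j)_{j\ge1}$ be dense in $X$, and partition the positive integers into infinite sets $I_1,I_2,\ldots$

The span of $K$ and finitely many vectors is a countable union of weakly compact sets. These are nowhere dense, since $X$ is nonreflexive, so this span has empty interior by Baire's theorem. Choose $x_0\notin\operatorname{span}K$. Then, successively, move each $e_n$ by less than $2^{-n}$ so that
$$x_n:=y_j+e_n/j\qquad(n\in I_j)$$
lies outside $\operatorname{span}(K\cup\{x_0,\dots,x_{n-1}\})$. Now $\|e_n\|\le1$. The cluster points of $(e_n)$ have not changed, so Lemma 2 applies to the modified sequence.

Put $\rho_j=1+\max_{i\le j}\|y_i\|$ and $b_j=j\rho_j+1$. Thus $\|x_m\|\le\rho_j$ for $m\in I_1\cup\dots\cup I_j$. Starting from $R_0=0$, define recursively
$$\gamma_j=2j+b_j+\rho_jR_{j-1},\qquad a_j=2^j(\gamma_j+1)^2,\qquad R_j=j+j^2(a_j+b_j).$$
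The sequence $(R_j)$ is increasing. For $n\in I_j$, let $A_n$ be the possibly empty set of all $x^*\in R_jB_{X^*}$ such that
$$\begin{aligned}\langle x^*,x_m\rangle&\le b_j&&\text{for all }m\in I_1\cup\dots\cup I_j,\\ \langle x^*,x_m\rangle&\le-a_j&&\text{for all }m\in I_j\text{ with }m\ge n.\end{aligned}\tag{5}$$
For the same $n$, set $\tau_n=1/j$ and
$$P_n=\big\{\big(x_n,\ x^*,\ \max\{F_g(x_n,x^*),-j\}+1/j\big):x^*\in A_n\big\}.$$
We say that the points of $P_n$ have *level* $j$. Property (ii) is immediate.

We prove (i). Let $p=(x_n,x^*,r)\in P_n$ have level $j$, and let $p'=(x_m,y^*,r')\in P_m$ have level $i\le j$. Then $r+r'\ge-2j$. If $i<j$, we have $\langle x^*,x_m\rangle\le b_j$ and $\langle y^*,x_n\rangle\le R_{j-1}\rho_j$, so
$$[p,p']\ge-\gamma_j.$$
If $i=j$, we may assume by symmetry that $m\ge n$. Then (5) gives $\langle x^*,x_m\rangle\le-a_j$ and $\langle y^*,x_n\rangle\le b_j$, so
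$$[p,p']\ge a_j-\gamma_j.$$

Let $\bar p$ be a convex combination of points of $P$, and let $\Lambda_j$ be the total weight of the points of level $j$. By (2) and $\sum_j\Lambda_j=1$,
$$\begin{aligned}
[\bar p,\bar p]&\ge\sum_j\Big((a_j-\gamma_j)\Lambda_j^2-2\gamma_j\Lambda_j\sum_{i<j}\Lambda_i\Big)\ge\sum_j\big(a_j\Lambda_j^2-2\gamma_j\Lambda_j\big)\\
&=2+\sum_j\big(a_j\Lambda_j^2-2(\gamma_j+1)\Lambda_j\big)\ge2-\sum_j\frac{(\gamma_j+1)^2}{a_j}\ge1.
\end{aligned}$$
Thus $P$ is admissible.

In (iii), the inequality "$\le$" follows from (ii) and (3). For the opposite one, fix $w=(\mu,w^*)\in V\times X^*$, a point $\bar z=(y,y^*)\in Z$ and a real number $\alpha>F_g(\bar z)$. By (3), it is enough to show that the supremum in (iii) is at least $\bar z\cdot w-\alpha$. This will also show that $P\neq\emptyset$.

Let $C$ be the constant of Lemma 2 for $\mu$. Take $j\ge\max\{C,\|y^*\|,-\alpha\}$ and put
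$$s=j(a_j+b_j),\qquad\eta=\frac1{2js}.$$
Let $t^*$ be given by Lemma 2 for this $\eta$ and $W=K\cup\{y_1,\dots,y_j\}$. Choose $n\in I_j$ such that $\langle t^*,e_m\rangle\ge1$ for all $m\ge n$, and set $x^*=y^*-st^*$. Then $\|x^*\|\le j+sj=R_j$. For $m\in I_i$ with $i\le j$,
$$\langle x^*,x_m\rangle\le j\rho_j+s\eta-\frac si\langle t^*,e_m\rangle.$$
The right-hand side is at most $j\rho_j+2s\eta\le b_j$. If $i=j$ and $m\ge n$, it is at most $b_j-s/j=-a_j$. Hence $x^*\in A_n$.

Let $z=(x_n,x^*)$, and let $(z,r)$ be the corresponding point of $P_n$. With $\theta_j=\|y_j-y\|+1/j$ we have $\|x_n-y\|\le\theta_j$. By (4), the inequality $-j\le\alpha$ and Lemma 2(i),
$$r\le\alpha+\kappa\theta_j+s\eta+1/j,\qquad z\cdot w\ge\bar z\cdot w-\|w^*\|\theta_j-s\eta.$$
Therefore
$$z\cdot w-r\ge\bar z\cdot w-\alpha-(\kappa+\|w^*\|)\theta_j-2/j.$$
Letting $j\to\infty$ along a subsequence with $y_j\to y$ finishes the proof. ■

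## 3 Sums of operators of type (D)

We write $G(S)\subseteq Z$ for the graph of $S:X\rightrightarrows X^*$. The operator $S$ is *monotone* if $c(m-m')\ge0$ for all $m,m'\in G(S)$, and *maximal monotone* if in addition it has no proper monotone extension. A *representative function* of $S$ is a convex, norm lower semicontinuous function $h_S\ge c$ on $Z$ which equals $c$ on $G(S)$. The *Fitzpatrick function* of $S$ is
$$\varphi_S(z)=\sup_{m\in G(S)}\{z\cdot m-c(m)\},\qquad z\in Z.$$

A maximal monotone operator $S$ is of *type (D)* (cf. [8]) if every $w\in\widetilde Z$ satisfying $c(w-m)\ge0$ for all $m\in G(S)$ is the weak\*×norm limit of a bounded net in $G(S)$. Subdifferentials of proper, convex and lower semicontinuous functions are maximal monotone [18] and of type (D) [8]. We use the following known facts.

**Proposition 4** *(i) ([7]) If $S$ is maximal monotone, then $\varphi_S$ is its smallest representative function and $G(S)=\{z\in Z:\varphi_S(z)=c(z)\}$.*

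*(ii) ([12, Theorem 4.2, Corollary 4.4]) Let $f:Z\to\overline{\mathbb R}$ be convex, with $f\ge c$ on $Z$ and $f^\#\ge c$ on $\widetilde Z$. Then $\{z\in Z:f^\#(z)=c(z)\}$ is the graph of a maximal monotone operator. If $f$ is norm lower semicontinuous, it is a representative function of this operator.*

*(iii) ([13, 14]) A maximal monotone operator $S$ is of type (D) if and only if $h_S^\#\ge c$ on $\widetilde Z$ for some, equivalently for every, representative function $h_S$.*

Let $S,T$ be maximal monotone with representative functions $h_S,h_T$. Put
$$(h_S\Box_2h_T)(x,x^*)=\inf_{a^*+b^*=x^*}\{h_S(x,a^*)+h_T(x,b^*)\},$$
and let $h$ be the restriction of $(h_S\Box_2h_T)^\#$ to $Z$. If the projected domains of $h_S$ and $h_T$ meet, then by [3, Theorem 4] the condition $(RC_V)$ is equivalent to
$$(h_S\Box_2h_T)^\#(\mu,x^*)=\min_{a^*+b^*=x^*}\{h_S^\#(\mu,a^*)+h_T^\#(\mu,b^*)\}\quad\text{for all }(\mu,x^*)\in V\times X^*.\tag{6}$$
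Without any assumption, the left-hand side is at most each of the sums on the right. By [3, Theorem 10 and its proof], $(RC_X)$ implies
$$h\ge c\quad\text{and}\quad G(S+T)=\{z\in Z:h(z)=c(z)\}.\tag{7}$$

**Remark 1** If $S,T$ are of type (D) and $(RC_V)$ holds, then (6) and Proposition 4(iii) give
$$(h_S\Box_2h_T)^\#\ge c\quad\text{on }V\times X^*.\tag{8}$$
The function $h_S\Box_2h_T$ is convex and majorizes $c$. So for $V=X^{**}$, Proposition 4(ii) and (7) show that $S+T$ is maximal.

The next lemma produces type (D) operators from admissible sets. The $X$-components of the set need not be relatively weakly compact. It is enough that they become so after division by an affine function of the $X^*$-components.

**Lemma 5** *Let $P\subseteq Z\times\mathbb R$ be nonempty and admissible, and let $e\in X$, $\beta\in\mathbb R$. Suppose that $\beta+\langle x^*,e\rangle>0$ for all $(x,x^*,r)\in P$ and that*
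$$\Big\{\frac{x}{\beta+\langle x^*,e\rangle}:(x,x^*,r)\in P\Big\}\tag{9}$$
*is relatively weakly compact. Then there is a maximal monotone operator $S$ of type (D) with $P\subseteq\operatorname{epi}\varphi_S$.*

**Proof.** Let $W$ be the closed absolutely convex hull of the set (9), and put
$$U=\{u^*\in X^*:\langle u^*,e\rangle=0,\ |\langle u^*,\cdot\rangle|\le1\text{ on }W\},\qquad\Sigma=\{-e\}\times U.$$
Then $v\cdot v'=0$ for all $v,v'\in\Sigma$. Define
$$\Gamma=\{w\in\widetilde Z:w\cdot v\le\beta\text{ for all }v\in\Sigma\}=\Big\{(\mu,x^*):\sup_{u^*\in U}\langle u^*,\mu\rangle\le\beta+\langle x^*,e\rangle\Big\}.$$
By the choice of $W$ we have $P\subseteq\Gamma\times\mathbb R$.

The set $W+\mathbb Re$ is absolutely convex and weak\* closed in $X^{**}$, and its polar is $U$. By the bipolar theorem, every $\mu\in X^{**}$ which is bounded on $U$ belongs to a multiple of $W+\mathbb Re$, hence to $X$. Thus $\Gamma\subseteq Z$.

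By Zorn's lemma there is a set $E$ which is maximal among the admissible sets with $P\subseteq E\subseteq\Gamma\times\mathbb R$. The set
$$\Omega=\{(z,r)\in\Gamma\times\mathbb R:r\ge c(z)\}$$
is norm closed and contains $\operatorname{co}E$. For $t\ge0$ and $v\in\Sigma$, it is stable under the addition of $t(0,1)$ and of $t(v,\beta)$. Indeed, for $(z,r)\in\Omega$ and $v'\in\Sigma$,
$$(z+tv)\cdot v'=z\cdot v'\le\beta,\qquad c(z+tv)=c(z)+t\,z\cdot v\le r+t\beta.$$
Add to $\operatorname{co}E$ the convex cone generated by these directions, and take the norm closure. The result is a convex subset of $\Omega$, hence equals $E$ by maximality. So $E$ is the epigraph of a proper, convex and lower semicontinuous function $f\ge c$, and $E+t(v,\beta)\subseteq E$ for all $t\ge0$ and $v\in\Sigma$.

Suppose that $f^\#(w)<c(w)$ for some $w\in\widetilde Z$. For $(z,r)\in E$, $v\in\Sigma$ and all $t\ge0$,
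$$(z+tv)\cdot w-r-t\beta\le f^\#(w)<+\infty.$$
Hence $w\cdot v\le\beta$, that is, $w\in\Gamma\subseteq Z$. The point $q=(w,c(w))$ satisfies $[q,q]=0$ and
$$[p,q]\ge c(w)-f^\#(w)>0\quad\text{for all }p\in E.$$
So $E\cup\{q\}$ is admissible and $q\notin E$, contradicting maximality.

Therefore $f^\#\ge c$ on $\widetilde Z$. By Proposition 4, $f$ represents a maximal monotone operator $S$ of type (D), and $P\subseteq\operatorname{epi}f\subseteq\operatorname{epi}\varphi_S$. ■

We come to the main result. By Lemma 1(i), it applies with $V=X$ in every separable nonreflexive space. The proof splits the set $P$ of Theorem 3 into two halves by adding and subtracting a large skew family of functionals. The skew terms cancel in the inf-convolution, and they make Lemma 5 applicable to each half.

**Theorem 6** *Let $X$ be separable, $V$ avoidable and $g\in\mathcal G(X)$, and put $M=\{z\in Z:g(z)=c(z)\}$. Then there are maximal monotone operators $S,T:X\rightrightarrows X^*$ of type (D), with representative functions $h_S,h_T$, such that $(RC_V)$ holds and*
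$$h=g,\qquad G(S+T)=M.$$
*In particular, formula (1) holds. If, moreover,*
$$F_g(z)=\sup_{m\in M}\{z\cdot m-c(m)\}\quad\text{for all }z\in Z,\tag{10}$$
*then one can take $h_S=\varphi_S$ and $h_T=\varphi_T$.*

**Proof.** Take $x_n,\tau_n,A_n,P_n$ and $P$ from Theorem 3.

For each $n\ge1$, the map $u^*\mapsto(\langle u^*,x_i\rangle)_{i=0}^n$ sends the set $\{u^*:|\langle u^*,\cdot\rangle|\le\tau_n\text{ on }K\}$ onto $\mathbb R^{n+1}$. Otherwise the image, being convex, would lie in a half-space. A nontrivial linear combination of $x_0,\dots,x_n$ would then be bounded on the polar of $K$. By the bipolar theorem it would belong to $\operatorname{span}K$, which is impossible.

We can therefore choose $u_1^*,u_2^*,\ldots\in X^*$ recursively so that
$$\begin{aligned}
&|\langle u_n^*,y\rangle|\le\tau_n&&\text{for }y\in K,\\
&\langle u_n^*,x_m\rangle+\langle u_m^*,x_n\rangle=0&&\text{for }1\le m\le n,\\
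&\langle u_n^*,x_0\rangle\ge2n\|x_n\|+|\langle x^*,x_0\rangle|&&\text{for }x^*\in A_n.
\end{aligned}\tag{11}$$

Fix $\sigma\in\{1,-1\}$. For $p=(x_n,x^*,r)\in P_n$ and $q=(y,y^*,s)\in\operatorname{epi}g$, put
$$p^\sigma=\Big(x_n,\frac{x^*+\sigma u_n^*}2,\frac r2\Big),\qquad\widehat q=\Big(y,\frac{y^*}2,\frac s2\Big).$$
Let $P^\sigma$ and $\widehat Q$ be the sets of all such points. For $p_1,p_2\in P$ and $q_1,q_2\in\operatorname{epi}g$, the second line of (11) and a direct computation give
$$[p_1^\sigma,p_2^\sigma]=\tfrac12[p_1,p_2],\qquad[\widehat q_1,\widehat q_2]=\tfrac12[q_1,q_2].$$
So $P^\sigma$ and $\widehat Q$ are admissible by (2). Theorem 3(ii) gives $[p,q]\ge\tau_n$ for $p\in P_n$, whence
$$[p^\sigma,\widehat q\,]=\tfrac12\big([p,q]-\sigma\langle u_n^*,y\rangle\big)\ge0.\tag{12}$$
Thus $P^\sigma\cup\widehat Q$ is admissible.

We apply Lemma 5 to this set, with $e=\sigma x_0$ and $\beta=1+\kappa\|x_0\|$. For a point of $\widehat Q$, the denominator in (9) is at least $1$, so the quotient lies in $K$. For $p^\sigma$ with $p\in P_n$, the denominator exceeds $n\|x_n\|$ by (11). The quotient then lies on the segment joining $0$ to $x_n/(n\|x_n\|)$, and the union of these segments is norm compact. We obtain maximal monotone operators $S,T$ of type (D) with
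$$P^1\cup\widehat Q\subseteq\operatorname{epi}\varphi_S,\qquad P^{-1}\cup\widehat Q\subseteq\operatorname{epi}\varphi_T.$$

Define
$$\widehat F(z)=\sup_{(w,s)\in\widehat Q}\{z\cdot w-s\},\qquad h_S=\max\{\varphi_S,\widehat F\},\qquad h_T=\max\{\varphi_T,\widehat F\}.$$
For $m\in G(S)$ and $(w,s)\in\widehat Q$ we have $m\cdot w-c(m)\le\varphi_S(w)\le s$, so $\widehat F(m)\le c(m)$. Hence $h_S$ is a representative function of $S$. Likewise $h_T$ is a representative function of $T$.

By (12), $P^1\subseteq\operatorname{epi}h_S$ and $P^{-1}\subseteq\operatorname{epi}h_T$. Since $P\ne\emptyset$, the projected domains of $h_S$ and $h_T$ meet. Adding the last two components of $p^1$ and $p^{-1}$, we also get
$$P\subseteq\operatorname{epi}(h_S\Box_2h_T).\tag{13}$$
On the other hand, $h_S,h_T\ge\widehat F$ implies that $h_S^\#(w)\le s$ and $h_T^\#(w)\le s$ for all $(w,s)\in\widehat Q$. Together with Theorem 3(iii) and (13), this gives, for every $(\mu,y^*)\in V\times X^*$,
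$$g(\mu,y^*)\le(h_S\Box_2h_T)^\#(\mu,y^*)\le h_S^\#\Big(\mu,\frac{y^*}2\Big)+h_T^\#\Big(\mu,\frac{y^*}2\Big)\le g(\mu,y^*).$$
The last inequality is trivial when $g(\mu,y^*)=+\infty$. So equality holds throughout. This proves (6), hence $(RC_V)$, and it proves $h=g$. By (7), $G(S+T)=M$.

Finally, suppose that (10) holds, and let $\widehat M=\{(y,y^*/2):(y,y^*)\in M\}$. Since $\widehat F(x,x^*)=\frac12F_g(x,2x^*)$, we have
$$\widehat F(z)=\sup_{m\in\widehat M}\{z\cdot m-c(m)\}.$$
For $m\in\widehat M$ the point $(m,c(m))$ belongs to $\widehat Q$, so $m\in G(S)\cap G(T)$ by Proposition 4(i). Thus $\widehat F\le\varphi_S$ and $\widehat F\le\varphi_T$. ■

Call $M\subseteq Z$ *strictly monotone* if $c(m-m')>0$ for all distinct $m,m'\in M$.

**Corollary 7** *Let $X$ be separable and nonreflexive, and let $M\subseteq Z$ be a norm compact, strictly monotone, possibly empty set. Then there are maximal monotone operators $S,T$ of type (D) whose Fitzpatrick functions satisfy $(RC_X)$ and for which $G(S+T)=M$.*

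**Proof.** The norm closed convex hull $B$ of $\{(m,c(m)):m\in M\}$ is norm compact. Put $g(z)=\min\{r:(z,r)\in B\}$, with $g(z)=+\infty$ if there is no such $r$. This function is convex, and its domain and sublevel sets are norm compact.

Every $p=(z,r)\in B$ is the integral of $m\mapsto(m,c(m))$ with respect to a Borel probability measure $\nu$ on $M$. Therefore
$$2\big(r-c(z)\big)=[p,p]=\iint c(m-m')\,d\nu(m)\,d\nu(m')\ge0.$$
By strict monotonicity, equality holds exactly when $\nu$ is a point mass. So $g\in\mathcal G(X)$ and $\{g=c\}=M$. Relation (10) follows from the definition of $B$. Now apply Lemma 1(i) and Theorem 6. ■

**Example 8** Let $X$ be separable and nonreflexive.

(a) Taking $M=\{(0,0)\}$ gives a type (D) pair which satisfies $(RC_X)$ and whose sum has a one-point graph. Taking $M=\emptyset$ gives such a pair with disjoint domains.

(b) Let $(x_n^*)\subseteq B_{X^*}$ separate the points of $X$, and put $Ax=\sum_n2^{-n}\langle x_n^*,x\rangle x_n^*$. For a norm compact set $C\subseteq X$, the set $\{(x,Ax):x\in C\}$ is compact and strictly monotone. So every norm compact subset of $X$ is the domain of such a sum.

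(c) The enlargements in (1) need not be degenerate. Let $K\subseteq B_X$ be nonempty, weakly compact and absolutely convex, and let
$$g(x,x^*)=\|x\|+\|x^*\|+\delta_{K\times B_{X^*}}(x,x^*).$$
Theorem 6 gives a pair with $G(S+T)=\{(0,0)\}$ for which both sides of (1) at $x=0$ equal $\min\{\varepsilon,1\}B_{X^*}$.

For nonmaximality alone, separability is not needed, and one of the operators can be linear. For a closed hyperplane $H$ through the origin, let $N_H=\partial\delta_H$. Its graph is $H\times H^\perp$ and its Fitzpatrick function is $\delta_{H\times H^\perp}$.

**Theorem 9** *Let $X$ be a nonzero Banach space and $H\subseteq X$ a closed hyperplane through the origin. The following statements are equivalent:*

*(i) $X$ is reflexive;*

*(ii) for all maximal monotone operators $S,T$ of type (D) and all representative functions, $(RC_X)$ implies $(RC_{X^{**}})$;*

*(iii) for all maximal monotone operators $S,T$ of type (D) and all representative functions, $(RC_X)$ implies that $S+T$ is maximal;*

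*(iv) $S+N_H$ is maximal whenever $S$ is maximal monotone of type (D), $0\in S(0)$, and $\varphi_S,\varphi_{N_H}$ satisfy $(RC_X)$.*

**Proof.** The implications (i)⇒(ii) and (iii)⇒(iv) are obvious, and (ii)⇒(iii) follows from Remark 1. We suppose that $X$ is nonreflexive and disprove (iv).

Write $H=\ker e^*$ and choose $e\in X$ with $\langle e^*,e\rangle=1$. The space $H$ is nonreflexive, so by the Eberlein–Šmulian theorem it has a separable nonreflexive closed subspace $Y$. Apply Theorem 3 in the space $Y$, with $V=Y$, $g=\delta_{\{(0,0)\}}$ and $K=\{0\}$. Here $F_g=0$, so all points of the resulting set $P=\bigcup_nP_n$ have positive last component. Define subsets of $X\times X^*\times\mathbb R$ by
$$\begin{aligned}
P'&=\{(x_n,x^*,r):n\ge1,\ (x_n,x^*|_Y,r)\in P_n,\ \langle x^*,e\rangle=n\|x_n\|\},\\
Q'&=\{(0,y^*,0):y^*\in Y^\perp,\ \langle y^*,e\rangle=0\}.
\end{aligned}$$

The brackets between points of $P'$ equal those between the corresponding points of $P$. The brackets within $Q'$ vanish, and $[(x_n,x^*,r),q]=r>0$ for $(x_n,x^*,r)\in P'$ and $q\in Q'$. So $P'\cup Q'$ is admissible. With $\beta=1$, the set (9) for $P'\cup Q'$ lies in the compact union of the segments joining $0$ to $x_n/(n\|x_n\|)$. Lemma 5 gives a maximal monotone operator $S$ of type (D) with $P'\cup Q'\subseteq\operatorname{epi}\varphi_S$. In particular, $0\in S(0)$. Take $T=N_H$, $h_S=\varphi_S$ and $h_T=\varphi_T$. Both projected domains contain $0$.

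Let $x^*\in X^*$ satisfy $(x_n,x^*|_Y,r)\in P_n$. Adding a suitable multiple of $e^*$ to $x^*$ produces a point of $P'$, so $(\varphi_S\Box_2\varphi_T)(x_n,x^*)\le r$. Therefore
$$h(y,y^*)\ge\langle x^*,y\rangle+\langle y^*,x_n\rangle-r\quad\text{for all }(y,y^*)\in Z.$$
If $y\notin Y$, varying $x^*$ by elements of $Y^\perp$ gives $h(y,y^*)=+\infty$. If $y\in Y$, the Hahn–Banach theorem and Theorem 3(iii) give $h(y,y^*)\ge g(y,y^*|_Y)$. Thus
$$h\ge\delta_{\{0\}\times Y^\perp}.$$

Now let $y^*\in Y^\perp$, and put $b^*=\langle y^*,e\rangle e^*$ and $a^*=y^*-b^*$. Then $(0,b^*)\in G(T)$. Also $(0,a^*,0)\in Q'$, so $(0,a^*)\in G(S)$. By the definition of the Fitzpatrick function, $\varphi_S^\#(0,a^*)\le0$ and $\varphi_T^\#(0,b^*)\le0$. Hence
$$0\le h(0,y^*)\le\varphi_S^\#(0,a^*)+\varphi_T^\#(0,b^*)\le0.$$
So the equality in (6) holds on $\{0\}\times Y^\perp$. It holds at all other points of $Z$ because $h=+\infty$ there. Thus $(RC_X)$ is satisfied. By (7),
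$$G(S+N_H)=\{0\}\times Y^\perp,$$
which is a proper subset of the monotone set $\{0\}\times X^*$. ■

In this example one operator is a subdifferential and the two domains meet. The next statement shows that the other operator cannot be a subdifferential as well. It is an easy consequence of a formula of Hiriart-Urruty and Phelps, which is also the basis of the extended sum in [17].

**Proposition 10** *Let $f_1,f_2$ be proper, convex and lower semicontinuous functions on a Banach space $X$, with $\operatorname{dom}f_1\cap\operatorname{dom}f_2\ne\emptyset$. If some representative functions of $S=\partial f_1$ and $T=\partial f_2$ satisfy $(RC_X)$, then $S+T=\partial(f_1+f_2)$. In particular, $S+T$ is maximal.*

**Proof.** Let $w=(y,y^*)\in G(\partial(f_1+f_2))$. By [10], for every $\eta>0$ the point $y^*$ lies in the weak\* closure of $\partial_\eta f_1(y)+\partial_\eta f_2(y)$, where
$$\partial_\eta f(y)=\{a^*:f(y)+f^*(a^*)\le\langle a^*,y\rangle+\eta\}.$$
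The function $k=\varphi_S\Box_2\varphi_T$ is convex and majorizes $c$. By Proposition 4(i), $\varphi_{\partial f_i}(y,a^*)\le f_i(y)+f_i^*(a^*)$. So for $v^*\in\partial_\eta f_1(y)+\partial_\eta f_2(y)$, the point $q=(y,v^*,\langle v^*,y\rangle+2\eta)$ belongs to $\operatorname{epi}k$. For $p\in\operatorname{epi}k$ and $0<\lambda<1$, relation (2) yields
$$\lambda^2[p,p]+2\lambda(1-\lambda)[p,q]+4(1-\lambda)^2\eta\ge0.$$
The left-hand side is weak\* continuous in $v^*$, so we may replace $v^*$ by $y^*$. Let $\eta\downarrow0$, divide by $\lambda$ and let $\lambda\downarrow0$. We get $[p,(w,c(w))]\ge0$ for all $p\in\operatorname{epi}k$, that is, $k^\#(w)\le c(w)$. Since $h\le k^\#$, relation (7) gives $w\in G(S+T)$. The opposite inclusion always holds. ■

We finish by asking how much of the bidual is needed in Remark 1. Call a linear subspace $V$ with $X\subseteq V\subseteq X^{**}$ *sufficient* if $(RC_V)$ implies the maximality of $S+T$ for all maximal monotone $S,T$ of type (D) and all representative functions.

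**Theorem 11** *Let $X$ be separable.*

*(i) If $X$ contains no isomorphic copy of $\ell^1$, then $X^{**}$ is the only sufficient subspace.*

*(ii) If $X$ contains an isomorphic copy of $\ell^1$, then there is a norm closed sufficient subspace $V\ne X^{**}$, and the least density character of a sufficient subspace is $\mathfrak c$.*

**Proof.** By Theorem 6 with $g=\delta_{\{(0,0)\}}$, an avoidable subspace is not sufficient. Together with Lemma 1 and Remark 1, this proves (i) and the lower bound in (ii). If $X$ contains $\ell^1$, then $X^{**}$ contains a copy of $(\ell^\infty)^*$, which has cardinality $2^{\mathfrak c}$. So it remains to construct a closed sufficient subspace of cardinality $\mathfrak c$.

Equip $Z\times\mathbb R$ with the product of the norm, weak\* and usual topologies. It is the union of the separable metrizable spaces $X\times nB_{X^*}\times\mathbb R$, $n\ge1$, so it has at most $\mathfrak c$ closed subsets. A maximal monotone operator $S$ is determined by the closed set $\operatorname{epi}\varphi_S$. Hence there are at most $\mathfrak c$ pairs $(S,T)$ of such operators.

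For each pair put $k_{S,T}=\varphi_S\Box_2\varphi_T$. Whenever the inequality $k_{S,T}^\#\ge c$ fails somewhere on $\widetilde Z$, select one point $(\mu_{S,T},x^*_{S,T})$ at which it fails. Let $V$ be the norm closed span of $X$ and all the selected $\mu_{S,T}$. Its cardinality is $\mathfrak c^{\aleph_0}=\mathfrak c$.

Suppose that $S,T$ are of type (D) and that $h_S,h_T$ satisfy $(RC_V)$. By Proposition 4(i) and (8),
$$k_{S,T}^\#\ge(h_S\Box_2h_T)^\#\ge c\quad\text{on }V\times X^*.$$
So no point was selected for this pair, which means that $k_{S,T}^\#\ge c$ on all of $\widetilde Z$. By Proposition 4(ii), the set $\{z\in Z:k_{S,T}^\#(z)=c(z)\}$ is maximal monotone. Since $c\le h\le k_{S,T}^\#$ on $Z$, relation (7) shows that this set is contained in the monotone set $G(S+T)$. The two sets therefore coincide, and $V$ is sufficient. ■

**Remark 2** The counterexamples above satisfy $(RC_X)$ for particular representative functions, namely the Fitzpatrick functions in Corollary 7 and Theorem 9. They do not decide whether a sum of two type (D) operators must be maximal when $(RC_X)$ holds for the largest representative functions, or for all of them.
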